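# Density Level Sets: An Elementary Proof of the Gaussian Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Genovese and Wasserman gave a Berry–Esseen bound for the Hausdorff distance between a smoothed density level set and its plug-in estimator. We give an elementary proof. With high probability, the distance is at most $r$ exactly when the density estimator lies on the correct side of the level on two parallel surfaces. Lindeberg's method applies directly to this event. The proof covers the whole stated range of bandwidths, including a part that the original argument does not reach.

*Keywords:* Hausdorff distance, kernel density estimator, Berry–Esseen bound, Lindeberg method

## 1 Introduction

Density level sets define clusters and anomalies, and a confidence tube around an estimated level set requires the law of its Hausdorff error. Let $\hat p_h$ be a kernel density estimator, let $p_h=\mathbb E\hat p_h$, and put
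$$D=\{x:p_h(x)=\lambda\},\qquad \hat D=\{x:\hat p_h(x)=\lambda\}.$$
The main theorem of Chen, Genovese and Wasserman (2017, Theorem 3; CGW below) approximates the law of $\sqrt{nh^d}\,\mathsf{Haus}(\hat D,D)$ by that of a Gaussian supremum. The error is $O\big((\log^7n/(nh^d))^{1/8}\big)$ whenever $h\to0$ and $\log n/(nh^{d+2})\to0$.

Their proof bounds the reach of both sets and then linearizes the distance. It invokes the normal compatibility theorem of Chazal et al. (2007), the rate theorem of Cuevas et al. (2006), Talagrand's inequality, and the coupling and anti-concentration theorems of Chernozhukov et al. (2014). It needs a consistent Hessian, which its estimates supply only when $\log n/(nh^{d+4})\to0$. For smaller bandwidths it also discards a term $\sqrt{\log n/(nh^{d+2})}$ that can exceed the stated rate.

We use none of those results, only calculus and the textbook facts in Section 2.3. The contributions are as follows.

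1. We replace the linearization by an exact sign criterion, proved with the intermediate value theorem (Lemma 1).
2. We apply Lindeberg's method to this criterion (Lemma 2). One further union bound then proves the theorem for every bandwidth that the original argument covers.
3. We treat the remaining bandwidths by Gaussian interpolation (Lemma 3), which gives the stated rate on the full range (Theorem 4).
4. We make the statement precise. The Gaussian covariance must be centered, and two constants must be uniform in $n$. The theorem is false without any one of these conventions (Proposition 5).

*Related Work.* We know of no other proof of the theorem. Molchanov (1998) and Chernozhukov et al. (2015) obtain limit laws for Hausdorff-type statistics when the estimated function converges weakly, which fails here. Qiao and Polonik (2019) construct related confidence regions under Hessian consistency. Sign conditions underlie the confidence sets of Mammen and Polonik (2013). A sign change along normals is also a familiar way to bound a Hausdorff distance from above; see e.g. Pelekanos and Lee (2026, Proposition 4.2).

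The techniques in Lemma 2 are known, and we include the proofs for completeness. Lindeberg's method with a soft maximum appears in Chatterjee (2005). The stability of the soft-max weights and the exponent $1/8$ come from Chernozhukov et al. (2013). The anti-concentration bound is due to Nazarov (2003), and we follow the proof of Chernozhukov and Koike (2026). Lemma 3 is in the spirit of Berman's (1971) asymptotic independence of high and low excursions.

*Outline.* Section 2 fixes notation. Section 3 states the results and Section 4 discusses them. The proofs are in Section 5, after the references.

## 2 Technical Background

### 2.1 Level Sets

As in CGW, $X_1,\dots,X_n$ are independent draws from a continuous density $p$ on $\mathbb R^d$ supported in a compact set $\mathbb K$. The level $\lambda>0$ is fixed, and
$$\hat p_h(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big).$$
We write $A\oplus s=\{x:\operatorname{dist}(x,A)\le s\}$ and
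$$H=\mathsf{Haus}(\hat D,D)=\max\Big\{\sup_{x\in D}\operatorname{dist}(x,\hat D),\ \sup_{y\in\hat D}\operatorname{dist}(y,D)\Big\}.$$
On $D$, let $g=|\nabla p_h|$ and let $\nu=\nabla p_h/g$ be the unit normal.

### 2.2 The Gaussian Process

Let $Y=\sqrt{nh^d}\,(\hat p_h-p_h)$. Its covariance is
$$\Sigma(x,y)=\int K(w)K\Big(w+\frac{y-x}h\Big)p(x-hw)\,dw-h^dp_h(x)p_h(y).\tag{1}$$
Let $Z$ be a separable centered Gaussian process with covariance $\Sigma$, and put
$$T=\sup_{x\in D}\frac{|Z(x)|}{g(x)}.$$
In the notation of CGW, $T=\sup_{f\in\mathcal F}|\mathbb B(f)|$. Here $\mathcal F$ consists of the functions $h^{-d/2}K((x-\cdot)/h)/g(x)$ with $x\in D$, and $\mathbb B$ has covariance $\operatorname{Cov}(f_1(X_1),f_2(X_1))$; see Remark 1.

### 2.3 Classical Tools

The first two facts are in van der Vaart and Wellner (1996, Section 2.2), and the next two are in Vershynin (2018, Section 7.2).

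- **Bernstein.** If the $\xi_i$ are independent and centered, $|\xi_i|\le b$ and $\sum\mathbb E\xi_i^2\le v$, then $\mathbb P(|\sum\xi_i|>s)\le2\exp\{-s^2/(2v+2bs/3)\}$.
- **Dudley.** Let $G$ be a separable centered Gaussian process with $\|G(x)-G(y)\|_{L^2}\le\varrho(x,y)$, where the metric $\varrho$ has packing numbers $\mathcal N(s)$. Then $\mathbb E\sup_{\varrho(x,y)\le\eta}|G(x)-G(y)|\le C\int_0^\eta\sqrt{\log2\mathcal N(s)}\,ds$.
- **Slepian.** For a centered Gaussian vector $G$ with unit variances, $\mathbb P(\max_jG_j\le s)$ does not decrease when the correlations increase.
- **Integration by parts.** If $G\sim N(0,\Gamma)$ and $f$ is smooth with bounded derivatives, then $\mathbb E\,G_af(G)=\sum_b\Gamma_{ab}\mathbb E\,\partial_bf(G)$. Consequently, if $W^\theta\sim N(0,\theta\Gamma^1+(1-\theta)\Gamma^0)$, then
$$\mathbb Ef(W^1)-\mathbb Ef(W^0)=\frac12\int_0^1\sum_{a,b}(\Gamma^1-\Gamma^0)_{ab}\,\mathbb E\,\partial_{ab}f(W^\theta)\,d\theta.$$

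We also use the *Gaussian union bound*. Among polynomially many (in $n$) centered Gaussian variables with standard deviations at most $s$, the largest modulus is at most $Cs\sqrt{\log n}$. This holds both in mean and with probability at least $1-1/n$.

## 3 Asymptotic Theory

Throughout, $n$ is large. Constants $c,C>0$ do not depend on $n$ and may change from line to line.

**Assumptions.**

- **(K)** $K$ is a probability density with bounded continuous derivatives up to order two, and $\int|w|^2(K+|\nabla K|)(w)\,dw<\infty$.
- **(G)** $D$ is nonempty, and $|\nabla p_h|>g_0$ on $D\oplus\delta_0$ for constants $g_0,\delta_0>0$.
- **(U)** The first and second derivatives of $p_h$ are bounded by $C$ on $\mathbb K$. Outside $D\oplus\delta_0$, we have $|p_h-\lambda|\ge c_0$ for a constant $c_0>0$.

Assumption (K) is part of (K1) in CGW, and their entropy condition (K2) is not needed. Both bounds in (U) hold automatically for each fixed $h$. So (U) only records that they are uniform in $n$, which the $O(\cdot)$ terms in CGW tacitly use. Both (G) and (U) hold if $p\in C^2$ and $\lambda$ is a regular value attained by $p$.

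Assume $h\to0$ and $\log n/(nh^{d+2})\to0$, and set
$$m=nh^d,\qquad L=\log n,\qquad\varepsilon=(L^7/m)^{1/8},\qquad\delta=\varepsilon/\sqrt L.$$
Then
$$m\ge n^{2/(d+2)},\qquad h\ge n^{-1/(d+2)},\qquad \delta\ge n^{-1/8}.\tag{2}$$
In particular, any positive power of $m$ dominates a factor $n^{o(1)}$.

**Lemma 1 (Sign Criterion).** *There are a constant $c_1>0$ and an event $\mathcal E$ of probability at least $1-1/n$ on which $\sup_{\mathbb K}|\nabla Y|\le C\sqrt L/h$ and, for all $0\le r\le c_1$,*
$$H\le r\iff\hat p_h(x-r\nu(x))\le\lambda\le\hat p_h(x+r\nu(x))\ \text{ for all }x\in D.\tag{3}$$

The right side of (3) is a family of linear inequalities for a sum of independent terms. To discretize it, let $x_1,\dots,x_N$ be a maximal $1/n$-separated subset of $D$, so that $N\le Cn^d$. Put $T_N=\max_j|Z(x_j)|/g(x_j)$. Call $t$ *central* if $\varepsilon\le\mathbb P(T_N\le t)\le1-\varepsilon$.

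Given $t$, let $r=t/\sqrt m$. Define three vectors indexed by $a=(j,\pm)$:
$$S_a=\mp Y(x_j\pm r\nu(x_j)),\qquad U_a=\mp Z(x_j\pm r\nu(x_j)),\qquad V_a=\mp Z(x_j).$$
With $g_a=g(x_j)$ and $\beta=L/\delta$, let
$$M(z)=\max_a(z_a-tg_a),\qquad F(z)=\frac1\beta\log\sum_ae^{\beta(z_a-tg_a)}.$$
The event (3) is essentially $\{M(S)\le0\}$, while $\{T_N\le t\}=\{M(V)\le0\}$. We pass from $S$ to $U$ and then from $U$ to $V$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Put $\phi_-=\psi(F/\delta+2)$ and $\phi_+=\psi(F/\delta-d-2)$. Since $M\le F\le M+(d+1)\delta$,
$$\phi_-\le\mathbf 1\{M\le-\delta\},\qquad\mathbf 1\{M\le\delta\}\le\phi_+,\qquad\phi_\pm=\mathbf 1\{M\le0\}\ \text{ where }|M|\ge(d+3)\delta.\tag{4}$$
Below, $\phi$ denotes either of $\phi_\pm$, and all bounds are uniform in $t$.

**Lemma 2 (Gaussian Replacement).**

1. *For central $t$, $|\mathbb E\phi(S)-\mathbb E\phi(U)|\le C\varepsilon$.*
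2. *For every $t$ and every interval $I$, $\mathbb P(M(V)\in I)\le C\sqrt L\,|I|$.*

**Lemma 3 (Shift Removal).** *For central $t$, $|\mathbb E\phi(U)-\mathbb E\phi(V)|\le C\varepsilon$.*

When $nh^{d+3}\ge1$, Lemma 3 is immediate because $U$ is close to $V$. This includes the range $\log n/(nh^{d+4})\to0$ of the original argument. For smaller bandwidths we compare covariances. Shifting one surface barely changes the covariance on it, so the only issue is a trough on one surface lying near a peak on the other. We show that this is rare.

**Theorem 4 (Gaussian Approximation).** *Assume (K), (G) and (U). If $h\to0$ and $\log n/(nh^{d+2})\to0$, then*
$$\sup_t\Big|\mathbb P\Big(\sqrt{nh^d}\,\mathsf{Haus}(\hat D,D)<t\Big)-\mathbb P\Big(\sup_{f\in\mathcal F}|\mathbb B(f)|<t\Big)\Big|=O\bigg(\Big(\frac{\log^7n}{nh^d}\Big)^{1/8}\bigg).$$

*Remark 1.* CGW print the covariance of $\mathbb B$ as $\mathbb E f_1(X_1)f_2(X_1)$. The coupling theorem they invoke uses this formula for centered classes, so it produces the process of Section 2.2.

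The uncentered formula describes the process $(Z(x)+\lambda h^{d/2}\gamma)/g(x)$, where $\gamma$ is an independent standard normal variable. Its supremum is within $Ch^{d/2}|\gamma|$ of $T$. By Part 2 of the proof of Theorem 4, applied conditionally on $\gamma$, using it adds $O(\sqrt{h^dL})$ to the error. This is absorbed when $nh^{5d}=O(L^3)$, in particular when $h=O(n^{-1/(d+4)})$. It is not absorbed in general.

**Proposition 5 (Necessity of the Conventions).** *Theorem 4 becomes false if $\mathbb B$ is given the uncentered covariance, or if either half of (U) is dropped. This is so even for smooth, even, compactly supported kernels in dimension one.*

## 4 Discussion

The proof never projects onto $\hat D$, so it needs no information about the curvature of $\hat D$. It uses only that $\hat p_h$ increases along the normals of $D$, which is what the condition $\log n/(nh^{d+2})\to0$ provides. Because (3) is exact, no random remainder has to be linearized. Because $K$ is smooth, a polynomial grid does the work of entropy conditions. We do not treat the bootstrap theorems of CGW, and we do not claim that the exponent $1/8$ is optimal.

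## 5 Proofs

We first record some direct consequences of the assumptions. Since $p_h\to p$ uniformly, (U) makes $p$ Lipschitz along segments in $\mathbb K$. As $p$ is continuous and vanishes off $\mathbb K$, it is Lipschitz on $\mathbb R^d$. Hence $p=\lambda+O(h)$ on $D\oplus h$, and $D\oplus c\subset\mathbb K$.

On $D$ we therefore have $g_0<g\le C$, the functions $g$ and $\nu$ are $C$-Lipschitz, and
$$|\nu(x)\cdot(x'-x)|\le C|x'-x|^2\qquad(x,x'\in D).\tag{5}$$
These bounds follow from Taylor's theorem for points at distance at most $c$, and are trivial otherwise. Inequality (5) is the criterion of Federer (1959) for positive reach.

Put $\sigma^2=\lambda\int K^2$. From (1) and $\int|\nabla K|^2<\infty$,
$$\Sigma(x,x)=\sigma^2+O(h)\ \text{ on }D\oplus h,\qquad\|Z(x)-Z(y)\|_{L^2}\le C|x-y|/h.\tag{6}$$
Thus $\mathbb P(T_N\le t)\le Ct$ for $t\ge0$, and $\mathbb P(T_N>C\sqrt L)\le1/n$. So every central $t$ satisfies
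$$c\varepsilon\le t\le C\sqrt L,\qquad r\le C\sqrt{L/m}=o(h).\tag{7}$$

### Proof for Lemma 1

**Part 1: The event.** Each of $Y(x)$ and $h\,\partial_iY(x)$ is a sum of independent centered terms bounded by $C/\sqrt m$, with total variance at most $C$. By Bernstein's inequality, for fixed $A$ its modulus exceeds $A\sqrt L$ with probability at most $2n^{-cA^2}$. These functions are $Cn$-Lipschitz by (2). A union bound over a grid of mesh $1/n$ gives, with probability at least $1-1/n$,
$$|Y(x)|+h|\nabla Y(x)|\le C\sqrt L\qquad\text{for }|x|\le n^{d+1}.$$
Call this event $\mathcal E$.

Since $K\ge K(w)/2$ on a ball of radius $cK(w)$ around $w$, (K) gives $|w|^2K(w)^{d+1}\le C$. Hence $|Y(x)|\le1$ for $|x|>n^{d+1}$. On $\mathcal E$, therefore, $\hat p_h-p_h=o(1)$ uniformly on $\mathbb R^d$, and $\nabla\hat p_h-\nabla p_h=o(1)$ uniformly on $\mathbb K$.

**Part 2: Localization.** Let $y\in\hat D$, so that $|p_h(y)-\lambda|=o(1)$. Following Ekeland (1974), let $z$ minimize $|p_h(z)-\lambda|+g_0|z-y|$. Then $|p_h(z)-\lambda|<c_0$, so $|\nabla p_h(z)|>g_0$. Unless $p_h(z)=\lambda$, a small step along $\pm\nabla p_h(z)$ would lower the objective. Hence $z\in D$ and
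$$\operatorname{dist}(y,D)\le|p_h(y)-\lambda|/g_0=o(1).$$

**Part 3: One crossing on each normal.** Take $c_1$ small, $x\in D$ and $|s|\le c_1$. The function $s\mapsto p_h(x+s\nu(x))$ has slope at least $g_0/2$. By Part 1, $s\mapsto\hat p_h(x+s\nu(x))$ is strictly increasing and equals $\lambda$ at exactly one point $s(x)\in[-c_1,c_1]$.

Every $y\in\hat D$ has the form $x+s(x)\nu(x)$. Indeed, if $x$ is a nearest point of $D$, then $y-x$ is parallel to $\nu(x)$, and $|y-x|\le c_1$ by Part 2. Hence $H\le\sup_D|s(x)|$.

Conversely, for $x'\in D$, (5) gives
$$|x+s\nu(x)-x'|^2\ge s^2+(1-2C|s|)\,|x-x'|^2\ge s^2.$$
So the point $x+s(x)\nu(x)\in\hat D$ is at distance $|s(x)|$ from $D$. Thus $H=\sup_D|s(x)|$, and monotonicity gives (3). ∎

### Proof for Lemma 2

The weights $\pi_a(z)=\partial_aF(z)=e^{\beta(z_a-tg_a-F(z))}$ form a probability vector.

**Part 1: Replacement.** The first three derivatives of $s\mapsto F(z+sw)$ are the mean, $\beta$ times the variance, and $\beta^2$ times the third central moment of $(w_a)$ under $\pi(z+sw)$. Also $\pi_a(z+sw)\le e^{2\beta\|w\|_\infty}\pi_a(z)$ for $0\le s\le1$. By Hölder's inequality, the second-order Taylor expansion of $\phi(z+w)$ at $z$ therefore has error at most
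$$CL^2\delta^{-3}\sum_a\pi_a(z)\,|w_a|^3e^{2\beta\|w\|_\infty}.\tag{8}$$

Write $S=\sum_{i\le n}\xi_i$, where the $\xi_i$ are i.i.d. and centered, $\|\xi_i\|_\infty\le C/\sqrt m$ and $\mathbb E\xi_{ia}^2\le C/n$. In law, $U=\sum_{i\le n}\zeta_i$, where the $\zeta_i$ are independent centered Gaussian vectors with the same covariance as the $\xi_i$. For both $w=\xi_i$ and $w=\zeta_i$,
$$\mathbb E\,|w_a|^3e^{2\beta\|w\|_\infty}\le\frac C{n\sqrt m}.$$
For $\xi_i$ this is immediate, because $\beta L/\sqrt m\to0$ by (2). For $\zeta_i$, use Cauchy–Schwarz, the bound $\mathbb E\zeta_{ia}^6\le Cn^{-3}$, and Jensen's inequality in the form
$$\mathbb Ee^{4\beta\|\zeta_i\|_\infty}\le\big(\mathbb Ee^{\sqrt n\|\zeta_i\|_\infty}\big)^{4\beta/\sqrt n}\le(CN)^{4\beta/\sqrt n}\le C.$$

Replace the $\xi_i$ by the $\zeta_i$ one at a time, expanding at the sum $z$ of the other $n-1$ terms. The Taylor polynomials have equal expectations. By (8), the total error is at most $CL^2\delta^{-3}m^{-1/2}=C\varepsilon$.

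**Part 2: Anti-concentration.** Let $\Gamma$ be the covariance of $V$. Let $\chi:\mathbb R\to[0,1]$ be smooth and nondecreasing, with bounded derivatives and $\chi'\ge1/(2|I|)$ on $I$. Integration by parts gives, with $F$ and $\pi$ evaluated at $V$,
$$\mathbb E\big[\chi'(F)\,\pi^\top\Gamma\pi\big]+\mathbb E\big[\chi(F)\operatorname{tr}(\Gamma\nabla^2F)\big]=\mathbb E\big[\chi(F)\,\pi\cdot V\big]\le\mathbb E\|V\|_\infty\le C\sqrt L.$$
The second term is nonnegative because $F$ is convex.

This holds for every $\beta>0$, so in this step only we let $\beta\to\infty$. Then $F\to M$, and $\pi$ concentrates on the maximizing indices. Almost surely, two indices tie only if their coordinates are the same random variable. So the limit of $\pi^\top\Gamma\pi$ is a diagonal entry of $\Gamma$, which is at least $c$ by (6). Dominated convergence gives $\mathbb E\chi'(M(V))\le C\sqrt L$, as required. ∎

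### Proof for Lemma 3

**Part 1: The case $nh^{d+3}\ge1$.** Here $h\ge m^{-1/3}$. By (6), (7) and the Gaussian union bound, with probability at least $1-1/n$,
$$\|U-V\|_\infty\le C\sqrt L\,r/h\le CLm^{-1/6}\le\delta.$$
By (4), we then have $\phi(U)=\phi(V)$ unless $|M(V)|\le(d+4)\delta$. That event has probability at most $C\varepsilon$ by Lemma 2.

The rest of this proof is needed only for smaller bandwidths.

**Part 2: Interpolation.** Since $|y|\le|w|+|w+y|$, (K) gives
$$\int K(w)\,(K+|\nabla K|)(w+y)\,dw\le\frac C{1+|y|}.$$
Insert this in (1), and use $K\ge0$, the Lipschitz property of $p$, and the mean value theorem. For $|v|,|v'|\le r=o(h)$ we obtain
$$-Ch^d\le\Sigma(x,y)\le\frac{Ch}{h+|x-y|},\qquad|\Sigma(x+v,y+v')-\Sigma(x,y)|\le Cr+\frac{C|v-v'|}{h+|x-y|}.\tag{9}$$
Let $\Delta=\operatorname{Cov}U-\operatorname{Cov}V$. Since $\nu$ is Lipschitz, $|\Delta_{ab}|\le Cr$ when $a$ and $b$ have the same sign. For $a=(j,+)$ and $b=(k,-)$, we have $|\Delta_{ab}|\le Cr/(h+|x_j-x_k|)$.

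Call $a$ *active* at $z$ if $z_a\ge tg_a-(d+3)\delta$. With $\max\emptyset=0$, define
$$R(z)=\max\Big\{\frac1{h+|x_j-x_k|}:\ (j,+)\text{ and }(k,-)\text{ are active at }z\Big\}\le\frac1h.$$
We have $|\partial_{ab}\phi|\le CL\delta^{-2}(\pi_a\pi_b+\pi_a\mathbf 1\{a=b\})$, and $\nabla^2\phi=0$ unless $F\ge-2\delta$. When $F\ge-2\delta$, each inactive index has $\pi_a\le n^{-d-1}$, so their total weight is at most $C/n\le h$. Hence
$$\Big|\sum_{a,b}\Delta_{ab}\,\partial_{ab}\phi\Big|\le CL\delta^{-2}r\,(1+R)\le C\varepsilon\,m^{-1/8}(1+R).$$
By the interpolation formula and (2), it suffices to show, uniformly in $\theta\in[0,1]$, that
$$\mathbb ER(W)\le n^{o(1)}\qquad\text{for }W\sim N\big(0,\ \theta\operatorname{Cov}U+(1-\theta)\operatorname{Cov}V\big).\tag{10}$$

**Part 3: Proof of (10) for $d=1$.** By (5), distinct points of $D$ are at distance at least $c$. So $R(W)\le C$ unless $(j,+)$ and $(j,-)$ are both active for one of the boundedly many $j$. In that case $W_{j,+}+W_{j,-}\ge tg_0$, because $t\ge c\delta\sqrt L$. By (6), this sum has variance at most $Cr^2/h^2=Ct^2/(mh^2)$. The probability is therefore at most $Ce^{-cmh^2}\le1/n$, and $\mathbb ER(W)\le C$.

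**Part 4: Proof of (10) for $d\ge2$.** By the implicit function theorem, within a fixed distance of each of its points, $D$ is a $1$-Lipschitz graph over its tangent plane. So for $0<s\le\ell\le C$, the largest $s$-separated subset of $D$ within distance $\ell$ of a point of $D$ has size of order $(\ell/s)^{d-1}$.

Put $u=t\min_Dg=O(\sqrt L)$. We first show that this threshold is high:
$$e^{-u^2/(2\sigma^2)}\le h^{d-1}n^{o(1)}.\tag{11}$$
Choose $J\ge\max\{1,c(hL^2)^{1-d}\}$ of the points $x_j$ that are $hL$-separated and lie within $1/L$ of a minimizer of $g$. At these points $tg=u+o(1)$. By (9), the correlations of $Z$ between them are at most $\rho=C/L$.

Apply Slepian's inequality against $\sqrt\rho\,\gamma_0+\sqrt{1-\rho}\,\gamma_j$, where the $\gamma_j$ are independent standard normal variables. For some $u'=u/\sigma+o(\sqrt L)$ with $u'\ge0$, this gives
$$\varepsilon\le\mathbb P(T_N\le t)\le\mathbb P(\gamma_0<-\sqrt{2L})+\mathbb P(\gamma_1\le u')^J\le\frac1n+e^{-J\,\mathbb P(\gamma_1>u')}.$$
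Since $\varepsilon\ge2/n$, we get $\mathbb P(\gamma_1>u')\le L/J$. The bound $\mathbb P(\gamma_1>u')\ge ce^{-u'^2/2}/(1+u')$ now gives (11).

Next, choose a maximal $h/L$-separated subset of $\{x_j\}$, and call its points *coarse*. By (6) and the Gaussian union bound, with probability at least $1-1/n$, moving any index to the nearest coarse point (keeping its sign) changes $W$ by at most $1$. On that event,
$$R(W)\le\sum_{j,k\text{ coarse}}\frac{2\cdot\mathbf 1\{W_{j,+}+W_{k,-}\ge2u-3\}}{h+|x_j-x_k|}.$$
Since $\Sigma\ge-Ch^d$, each sum $W_{j,+}+W_{k,-}$ has variance at most $2\sigma^2+o(1)$. By (11), each indicator has expectation at most
$$e^{-u^2/\sigma^2}n^{o(1)}\le h^{2(d-1)}n^{o(1)}.$$
Group the pairs by the $O(L)$ dyadic scales $\ell\in[h,C]$ of $h+|x_j-x_k|$. Since $d\ge2$,
$$\sum_{j,k\text{ coarse}}\frac1{h+|x_j-x_k|}\le C\Big(\frac Lh\Big)^{d-1}\sum_\ell\frac1\ell\Big(\frac{\ell L}h\Big)^{d-1}\le h^{-2(d-1)}n^{o(1)}.$$
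Hence $\mathbb ER(W)\le n^{o(1)}+1/(nh)$, which proves (10). ∎

### Proof for Theorem 4

The supremum over $t$ is unchanged if both strict inequalities are replaced by $\le$, so we work with $\le$.

**Part 1: Comparison with $T_N$.** Let $t$ be central. For $x\in D$, Taylor's theorem for $p_h$ gives
$$\pm\sqrt m\,\big(\lambda-\hat p_h(x\pm r\nu(x))\big)=\mp Y(x\pm r\nu(x))-tg(x)+O(L/\sqrt m).\tag{12}$$
On $\mathcal E$, Lemma 1 says that $\sqrt mH\le t$ exactly when the supremum of the left side, over $x$ and both signs, is at most $0$. By the gradient bound in Lemma 1, this supremum is within $CL/\sqrt m+C\sqrt L/(nh)\le\delta$ of $M(S)$. So (4) gives
$$\mathbb E\phi_-(S)-1/n\le\mathbb P(\sqrt mH\le t)\le\mathbb E\phi_+(S)+1/n.$$
By Lemmas 2 and 3 and (4),
$$\mathbb E\phi_\pm(S)=\mathbb E\phi_\pm(V)+O(\varepsilon)=\mathbb P(T_N\le t)+O(\varepsilon).$$
Thus $\mathbb P(\sqrt mH\le t)=\mathbb P(T_N\le t)+O(\varepsilon)$ for central $t$. Since $T_N$ has a continuous distribution function, monotonicity extends this to all $t$.

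**Part 2: Removing the grid.** By Lemma 2, for all $t$ and all $s>0$,
$$\mathbb P(t-s<T_N\le t)\le\mathbb P(-Cs\le M(V)\le0)\le Cs\sqrt L.$$
Dudley's inequality for $Z/g$, with $\varrho(x,y)=C|x-y|/h$, gives $\mathbb E(T-T_N)\le C\sqrt L/(nh)$. By Markov's inequality and (2),
$$0\le\mathbb P(T_N\le t)-\mathbb P(T\le t)\le C\delta\sqrt L+\frac{C\sqrt L}{nh\delta}\le C\varepsilon.\qquad∎$$

### Proof for Proposition 5

Let $d=1$, and let $K$ be smooth, even and compactly supported.

**Part 1: Centering.** Let $p$ be smooth, even and unimodal, with $p'\ne0$ at level $\lambda$. Then $D=\{-x,x\}$, and $g$ takes the same value at both points. The pair $(Z(-x),Z(x))$ has covariance $vI-h\lambda^2\mathbf 1\mathbf 1^\top$ with $v\to\sigma^2$. The uncentered formula gives $vI$ instead.

At $vI$, the Gaussian measure of $[-g,g]^2$ has zero derivative in the off-diagonal entry. Its derivatives in the diagonal entries are negative and bounded away from zero. So the two Gaussian suprema have distribution functions that differ by at least $ch$ at $t=1$. For $h=1/\log n$ this is not $O(\varepsilon)$. Since Theorem 4 holds for the centered process, it fails for the uncentered one.

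**Part 2: Separation.** Let $p$ consist of two smooth bumps with disjoint supports. The first crosses $\lambda$ with nonzero slope, and the second has a strict maximum $p(x_0)=\lambda$. Then $p_h<\lambda$ on the second bump, so (G) and the derivative bounds hold.

For $h=n^{-1/4}$ we have $\sqrt m\,(\lambda-p_h(x_0))=O(\sqrt{nh^5})\to0$. By the central limit theorem, $\mathbb P(\hat p_h(x_0)>\lambda)\to1/2$. On this event $H\ge c$, whereas $T=O_P(1)$.

**Part 3: Second derivatives.** Let $K$ vanish near $0$, and put $q(s)=s|s|^{1/10}$. Let $p$ be $C^1$, even and unimodal, with $p(x_0+s)=\lambda-s-q(s)$ for small $|s|$, where $x_0>0$. Then, for small $|s|$,
$$p_h(x_0+s)=\lambda-s-h^{11/10}\omega(s/h),\qquad\omega=q\star K.$$
The function $\omega$ is smooth and odd, and $\omega'''(0)=\int q'''K<0$. So $D=\{\pm x_0\}$, and all assumptions hold except the bound on $p_h''$.

Take $nh^3=L^2$ and $t=1$. The remainder in (12) is then the same number $\eta$ for both points and both signs, and $\eta$ has exact order $h^{1/10}/L^2$. Since $p\in C^1$ and $D$ consists of two fixed points, no other step of the proof needs $p_h''$. Running it with the threshold $g-\eta$ in place of $tg$ gives
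$$\mathbb P(\sqrt mH\le1)=\mathbb P(T\le1-\eta/g)+O(\varepsilon).$$
Since $\varepsilon=L^{5/8}h^{1/4}=o(\eta)$, this differs from $\mathbb P(T\le1)$ by at least $c\eta$, which is not $O(\varepsilon)$. ∎
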